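# The Computational Advantage of Trans-Dimensional Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that changing dimension during generation lets a diffusion model fit distributions that fixed dimensional models cannot fit efficiently. Assuming one-way functions, for every $\varepsilon>0$ we construct distributions on sequences of length $N$ for which a polynomial-size jump diffusion with uniform deletion has a negligible gap between its negative evidence lower bound and the data entropy. Every polynomial-size fixed dimensional model in a broad class has a gap of at least $N^{1-\varepsilon}$. The class contains Gaussian diffusions with any basis and schedule, masked and uniform diffusions, autoregressive models with adaptive orders, and latent diffusions with bounded local encoders. We also bound the advantage from above. On point clouds, fixing the dimension in advance costs at most $\log N$ nats. On token sequences, the largest perplexity ratio between masking and deletion lies between $2$ and $3.34$. Large gains therefore come from leaving the positions of components undecided.

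## 1 Introduction

Molecules, videos and text come in many sizes. A fixed dimensional diffusion model handles this by choosing a size first, or by padding, and then denoising coordinates whose positions never change [2]. Campbell et al. [1] argued that this is a basic limitation. They introduced a trans-dimensional diffusion model (TDDM), whose forward process deletes components and whose backward process inserts them. Related insertion processes are used to model language [3, 4, 5].

The evidence that these diffusions gain anything is empirical. With unrestricted networks, both kinds of model can represent any distribution and both have a tight evidence lower bound (ELBO). Any difference in what they can fit must come from the cost of computing the time reversal. A convincing comparison must also let the fixed dimensional model choose its forward process, since a new schedule, basis or order can remove a computational obstacle.

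We prove a separation that survives these choices. Our distributions are fitted almost exactly by an efficient TDDM with uniform deletion, at any deletion rate. Efficient fixed dimensional models lose $N^{1-\varepsilon}$ nats on them, even if the forward process is designed for the distribution and adapts to what has been generated so far. We then show that the exponent cannot exceed one, and that the advantage over masking all but disappears on unordered data. Table 1 lists the results.

**Table 1:** Largest ELBO advantage of an efficient TDDM on $N$ components. Lower bounds assume one-way functions.

| Data | Competitors | Advantage in nats | Result |
|---|---|---|---|
| Real sequences | Linear models | at least $N^{1-\varepsilon}$ | Theorem 1 |
| Token sequences | Local models | at least $N^{1-\varepsilon}$ | Theorem 1 |
| Token sequences | Masking models | between $0.69N$ and $1.21N$ | Propositions 3, 4 |
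| Point clouds | Masked Gaussian diffusions | at most $\log N$ | Proposition 3 |

## 2 Background

A model consists of a forward process, which attaches a latent path to each datapoint, and a generative law $q$ on paths. We include the datapoint in the path and write $P$ for the path law under the data. Then
$$-\mathbb E[\mathrm{ELBO}]=H(p_{\rm data})+\mathrm{Gap},\qquad \mathrm{Gap}=\mathrm{KL}(P\,\|\,q),$$
where $H$ is entropy or differential entropy. Logarithms are natural.

In the TDDM of [1], a datapoint is a sequence of $n_0\le N$ components. At rate $\lambda_t(n)$, a uniformly chosen component is deleted. Real components also follow the variance preserving SDE [6], so a surviving value $x_0$ becomes $\sqrt{\alpha_t}x_0+\sqrt{1-\alpha_t}\,\xi$, with $\xi$ standard Gaussian and $\alpha_t=\exp(-\int_0^t\beta)$. Tokens are only deleted, as in [5]. We delete any components left at time $T$ one by one, so that generation starts from the empty sequence.

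The backward process has a score $s^\theta$, an insertion rate, and a kernel $A^\theta$ that picks a slot and a value. It does not see the original positions of the surviving components. If $n_0=N$ always, the exact insertion rate depends only on $t$ and the current length [1, Proposition 3]. With that rate, the objective of [1, Proposition 2] gives
$$\mathrm{Gap}=\frac12\int_0^T\beta_t\,\mathbb E\|s_t^\theta-s_t^*\|^2\,dt+\sum_{k=0}^{N-1}\mathbb E\,\mathrm{KL}(A^*\,\|\,A^\theta),\tag{1}$$
where stars denote the time reversal and the $k$th term is evaluated at the insertion into a sequence of length $k$.

*Efficient* means computable by circuits of size polynomial in $N$. Our one-way functions are secure against such circuits. They yield pseudorandom generators with any polynomial stretch [7].

## 3 Comparing Fixed and Varying Dimension

### 3.1 Fixed Dimensional Models

Following the viewpoint of [8], we read a forward process backwards as a list of observations $y_1,\dots,y_L$ of the datapoint $x$. The type and parameters of step $k$ may be any functions of $y_{<k}$. Steps that only toss coins are always allowed. The list ends by reading each coordinate of $x$ exactly, which accounts for the reconstruction term. The generative model supplies a density $q_k(y_k\mid y_{<k})$ for each step.

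- A **linear model** for $x\in\mathbb R^N$ has steps $y_k=\langle v_k,x\rangle+\sigma_k\xi_k$, with $\sigma_k\ge0$ and independent standard Gaussians $\xi_k$. Steps whose outcome is already determined are skipped.
- A **local model** for tokens, of width $\ell$ and signal-to-noise ratio $R$, fixes an arbitrary encoder for each window of $\ell$ consecutive tokens. Each encoder outputs a vector of squared norm at most $R$, and $e(x)$ is their concatenation. A step either applies an arbitrary channel to one window of $x$, or observes $y_k=\langle v_k,e(x)\rangle+\xi_k$. The steps of the second kind satisfy $\sum_kv_kv_k^\top\preceq I$.
- A **masking model** is a local model in which each step tosses coins or reveals one new token.

A model is efficient if $L$ is polynomial and polynomial-size circuits compute the step parameters, sample the forward kernels, and evaluate the forward and generative log densities. Appendix A.1 states the numerical accuracy we use.

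A reverse kernel that is Gaussian, factorized, or a polynomial-size mixture of these can be split into single steps by the chain rule, without changing the gap. Linear models therefore include polynomial-step isotropic, subspace [9] and blurring [10] diffusions, and autoregression in any adaptive order. They also include the time-discretized process of [1] with its deletion mask made visible. Local models include masked and uniform diffusion [11], Gaussian diffusion on token embeddings, and linear diffusion on locally encoded latents. The bound $R$ constrains only the steps that mix different windows.

### 3.2 The Separation

**Theorem 1.** *Assume one-way functions exist. For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that, for infinitely many $N$, there are two efficiently samplable distributions:*

- *$p_{\rm tok}$, on sequences of $N$ tokens from a vocabulary of size at most $N$, with entropy at most $N^\varepsilon$;*
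- *$p_{\rm real}$, a mixture of Gaussians with identity covariance on $\mathbb R^N$.*

*They have the following properties.*

*(a) For every deletion rate and every noise schedule with $\alpha_T\ge N^{-\eta}$, each distribution has an efficient TDDM with gap $\exp(-\Omega(\log^2N))$.*

*(b) Every efficient linear model of $p_{\rm real}$ has gap at least $N^{1-\varepsilon}$ for all large $N$. The same holds for every efficient local model of $p_{\rm tok}$ with width at most $N^\eta$ and $R\le N^{\varepsilon/2}$.*

On $p_{\rm tok}$, the negative ELBO is thus at most $N^\varepsilon+o(1)$ with deletion and at least $N^{1-\varepsilon}$ for the competitors. Any noise schedule with $\alpha_T>0$ that does not depend on $N$ is allowed in (a). With $\beta=0$ the TDDM takes exactly $N$ steps, so continuous time is not the source of the advantage.

The theorem combines Propositions 1 and 2 below. Proofs are deferred to Appendix A.

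### 3.3 Data Distribution

Let $j$ be even and $\ell=2^j$. For words $U,V$ of equal length, define the Thue–Morse words
$$\mathsf T_0(U,V)=U,\qquad \mathsf T_{i+1}(U,V)=\mathsf T_i(U,V)\,\mathsf T_i(V,U).$$
Since $j$ is even, $\mathsf T_j(U,V)$ begins and ends with $U$.

We use three letters $\mathsf o,\mathsf a,\mathsf b$. A *cell* is a word $[x,y]=x\,\mathsf o^{\ell-1}\,y\,\mathsf o^{\ell-1}$. Put
$$U_+=\mathsf T_j([\mathsf a,\mathsf o],[\mathsf o,\mathsf o]),\qquad V_+=\mathsf T_j([\mathsf o,\mathsf b],[\mathsf o,\mathsf o]),$$
and define $U_-,V_-$ by swapping the two arguments of $\mathsf T_j$. For signs $u,v$, the *block* $W_{uv}$ is $V_v$ followed by $U_u$, with the last cell $[\mathsf o,y]$ of $V_v$ and the first cell $[x,\mathsf o]$ of $U_u$ merged into one cell $[x,y]$.

**Lemma 1.**

*(i) Every word of length at most $j$ occurs equally often as a subsequence of $W_{--}$, $W_{+-}$ and $W_{-+}$.*

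*(ii) The word $\mathsf{ab}$ is a subsequence of $W_{++}$ and of no other block.*

*(iii) Each sign affects exactly $\ell$ positions. In a concatenation of blocks, any $\ell$ consecutive letters depend on at most one sign.*

Let $r=\lceil44/\varepsilon\rceil$. A datapoint has $\ell^r$ *regions*, each region has $\ell$ *stretches*, and each stretch has $\ell^7$ blocks. In total there are $m=\ell^{r+8}$ blocks and $N=2\ell(2\ell-1)m$ positions. We take $\eta=1/(r+11)$, so that $N^\eta\le\ell$.

A vector $z\in\{\pm1\}^{2m}$ assigns a pair of signs to each block. It defines a sequence $x(z)$ whose tokens are pairs (block index, letter). It also defines $\mu(z)\in\mathbb R^N$: in block $i$, the letters $\mathsf b,\mathsf o,\mathsf a$ become the numbers $\ell(3i-1)$, $3\ell i$, $\ell(3i+1)$. These numbers lie in $[0,N]$ and are at least $\ell$ apart.

Let $G:\{0,1\}^\ell\to\{\pm1\}^{2m}$ be a pseudorandom generator. We sample as follows.

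1. Draw a uniform seed $c$. Obtain the *background* $z(c)$ from $G(c)$ by changing each pair $(+,+)$ to $(-,-)$.
2. Draw a uniform region $J$. For each $i$ with $c_i=1$, set all pairs in the $i$th stretch of region $J$ to $(+,+)$. Call the result $z(c,J)$.
3. Output $x(z(c,J))$ for $p_{\rm tok}$, or $\mu(z(c,J))+\mathcal N(0,I)$ for $p_{\rm real}$.

Each datapoint is a pseudorandom background with its own seed written in one region.

### 3.4 Backward Process

**Proposition 1.** *If $\alpha_T\ge1/\ell$, both distributions have an efficient TDDM with gap $\exp(-\Omega(\log^2N))$. For $p_{\rm real}$, the inserted value is drawn from a mixture of at most $N$ Gaussians.*

While fewer than $N/\ell^3$ components are present, it is very unlikely that any block contributes more than $j$ of them. By Lemma 1(i) the background then has no effect on the state, and the network can ignore it. Yet $N/\ell^3$ components suffice to show the pattern $\mathsf{ab}$ in every marked stretch. The network can therefore read the seed before it needs the background.

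### 3.5 Lower Bound

**Proposition 2.** *For large $\ell$, every efficient linear model of $p_{\rm real}$, and every efficient local model of $p_{\rm tok}$ with width at most $\ell$ and $R\le N^{\varepsilon/2}$, has gap at least $N^{1-\varepsilon}$.*

An observation tied to fixed positions cannot look for the marked region without also measuring the background. We track both effects with one precision matrix. Until its trace is comparable to $\ell^{r-8}$, the marked region is unlikely to have influenced the observations. By then the model has had to predict a great deal about the background, and without the seed it does no better than on a truly random one.

### 3.6 Size of the Advantage

Any TDDM has a *masked version* that uses the same networks. It draws $n_0$ from the length distribution of the data, and draws the mask path from the forward process given $n_0$. Visible components are denoised with $s^\theta$. A position unmasked in slot $i$ gets its value from $A^\theta$ conditioned on $i$.

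**Proposition 3.** *For every data distribution and every TDDM,*
$$\mathrm{Gap}(\text{masked version})\le\mathrm{Gap}(\text{TDDM})+H(n_0)+\kappa\,\mathbb E[n_0+1],$$
*where*
$$\kappa=\sum_{g\ge1}\frac{2\log g}{(g+1)(g+2)}\approx1.204.$$
*If the components are exchangeable given $n_0$, the term containing $\kappa$ can be dropped.*

So on point clouds, drawing the size first costs at most $H(n_0)\le\log N$. On sequences, a term linear in $N$ is necessary.

**Proposition 4.** *Assume one-way functions exist. For infinitely many $N$ there is an efficiently samplable distribution on $N$ tokens, with vocabulary of polynomial size, on which an efficient TDDM has a gap smaller by $(\log2-o(1))N$ than that of every efficient masking model.*

Perplexity is the exponential of the negative ELBO per token. Asymptotically, the largest factor by which deletion can improve on the best efficient masking model is therefore between $2$ and $e^\kappa<3.34$.

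## 4 Related Work

The closest result is that of Arnon et al. [12]. Building on hardness results for autoregression [13] and on pseudoentropy [14], they show that stateless insertion samplers are stronger than sequential samplers in any fixed order. Their proof uses a pseudorandom generator that can be sampled by insertions at random positions. That sampler is free to choose its insertion order, whereas ours must reverse uniform deletion. Our lower bound also extends beyond fixed orders to adaptive orders, noise, linear mixing and local encoders.

Yang et al. [15] study the time and space advantages of generation with remasking, insertion and deletion. Montanari and Vu [16] show that an easily sampled distribution can have an intractable Gaussian denoiser. Chen and Wang [17] separate masked from uniform and Gaussian diffusion by the number of oracle queries. These works concern other resources or particular forward processes.

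Several ingredients are classical. The equal subsequence counts of Thue–Morse words appear in [18]. Our law on pairs of signs is the hard distribution for set disjointness from [19]. Averaging over a hidden location is standard in lower bounds for adaptive sensing [20]. Dynamic programs for insertion targets are used in [5]. The constant $\kappa$ is the entropy rate of a random binary search tree [21], and Proposition 4 uses polynomial secret sharing [22].

## 5 Discussion

Trans-dimensional generation enlarges the set of distributions that an efficient diffusion model can fit, even when all datapoints have the same length. Hiding positions lets a global feature appear before the details that it determines.

Our distributions are synthetic, and we prove that good networks exist without showing that training finds them. Some hardness assumption is needed, since efficient counting would give an exact autoregressive model of $p_{\rm tok}$. The lower bounds concern the ELBO. They bound the true likelihood of autoregressive models with a deterministic order rule, but a diffusion can sample well with a poor ELBO [16]. Global nonlinear encoders and randomly interleaved padding lie outside our classes, and both can hide positions. The exact perplexity ratio remains open.

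# Appendix

Section A.1 collects standard facts. Sections A.2 and A.3 analyze the construction and its backward process. Section A.4 proves the lower bound, and Sections A.5 and A.6 compare deletion with masking.

## A Proofs

### A.1 Notation and Setup

We use three standard facts.

**(F1)** For any event $E$, $\mathrm{KL}(P\|q)\ge P(E)\log(1/q(E))-\log2$.

**(F2)** Let $\Lambda_k$ be the log likelihood ratio of any law against $q$ on the first $k$ observations. Then $q(\max_k\Lambda_k\ge u)\le e^{-u}$. This is Ville's inequality.

**(F3)** Let $f$ be a convex $L_f$-Lipschitz function of independent vectors, each supported on a set of diameter at most $\Delta$. Then
$$\mathbb P(|f-\operatorname{med}f|\ge t)\le4\exp\big(-t^2/(4L_f^2\Delta^2)\big).$$
This follows from the convex distance inequality [23].

Step parameters are rational, and observations are held to polynomially many bits. An efficient model is required to be numerically accurate in the following sense. For any prescribed inverse polynomial $\delta$, its simulation can be coupled to the exact process so that, except with probability $\delta$, the step parameters agree and the computed log likelihood ratios are within $\delta$.

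### A.2 Proof of Lemma 1

Write $U\sim_iV$ if every word of length at most $i$ occurs equally often as a subsequence of $U$ and of $V$. Counts in a concatenation satisfy
$$\#_w(UV)=\sum_{w=w'w''}\#_{w'}(U)\,\#_{w''}(V).$$
Hence $\sim_i$ is preserved by adding a common prefix or suffix.

Suppose $U\sim_iV$ and $|w|\le i+1$. The terms with $w'$ and $w''$ both nonempty are unchanged when $U$ and $V$ are swapped, and the remaining terms are exchanged. So $UV\sim_{i+1}VU$. By induction, $U_+\sim_jU_-$ and $V_+\sim_jV_-$.

When $v=-$, the merged cell equals the first cell of $U_u$, so $W_{u-}$ is a fixed prefix followed by $U_u$. Likewise $W_{-v}$ is $V_v$ followed by a fixed suffix. This proves (i).

No $\mathsf a$ occurs before the merged cell and no $\mathsf b$ occurs after it. So $\mathsf{ab}$ is a subsequence exactly when that cell is $[\mathsf a,\mathsf b]$, which proves (ii).

Each sign controls one position in each of $\ell$ cells. These positions are distinct for distinct signs and are all congruent to $1$ modulo $\ell$. This proves (iii). ∎

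### A.3 Proof of Proposition 1

The deletion times are independent of the data, the deletion order and the noise, so we condition on them. A state $X$ of length $k$ is then formed from a uniform $k$-subset $S$ of positions. It equals $x_S$ for tokens and $\sqrt\alpha\,\mu_S+\mathcal N(0,I)$ for reals, where $\alpha\ge1/\ell$.

Choose one more position uniformly outside $S$. Let $\Xi$ consist of $x_S$ together with the slot and token of this extra position, omitting the latter two if $k=N$. Let $\rho$ be the posterior law of $\Xi$ given $X$. For tokens, $A^*$ is the (slot, token) marginal of $\rho$. For reals, a token with value $u$ is replaced by $\mathcal N(\sqrt\alpha u,1)$, and
$$s^*=-X+\sqrt\alpha\,\mathbb E_\rho[\mu_S].$$
We construct an approximation $\hat\rho$ in two regimes, separated by the integer $k_*=N/\ell^3$. Posteriors given null events may be defined arbitrarily.

**Short states, $k<k_*$.** Let $\hat\rho$ be the posterior under the surrogate distribution whose background is $(-,-)$ everywhere, with $c$ and $J$ as before.

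The pair $(\Xi,X)$ is a fixed randomized function of a uniform subsequence of length $k+1\le k_*$. Condition on $c$, on $J$, and on how many positions this subsequence takes from each block. The choices within blocks are then independent and uniform. If all the counts are at most $j$, Lemma 1(i) shows that the true and surrogate subsequences have the same law.

Blocks have length less than $4\ell^2$. So some count exceeds $j$ with probability at most
$$\delta_1=m\,(4\ell^2k_*/N)^{j+1}=m\,(4/\ell)^{j+1}.$$
The two joint laws of $(\Xi,X)$ are thus within $\delta_1$ in total variation, and $\mathbb E\,\mathrm{TV}(\rho,\hat\rho)\le2\delta_1$.

**Long states, $k\ge k_*$.** In the real case, first round each coordinate of $X/\sqrt\alpha$ to the nearest token value. Since $\sqrt\alpha\,\ell\ge\sqrt\ell$, this recovers $x_S$ except with probability $2Ne^{-\ell/8}$.

Set $\hat c_i=1$ if some block in the $i$th stretch of some region shows an $\mathsf a$ before a $\mathsf b$, and set $\hat c_i=0$ otherwise. By Lemma 1(ii), correct rounding gives no false positives.

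A marked stretch is detected if $S$ contains any of $\ell^7$ disjoint pairs of positions. Keeping each position independently with probability $\ell^{-3}/2$ misses all these pairs with probability at most $e^{-\ell/4}$. It keeps at most $k$ positions with probability at least $1/2$. The chance that a uniform subset misses all the pairs decreases with its size, so for $S$ it is at most $2e^{-\ell/4}$. Therefore
$$\mathbb P(\hat c\ne c)\le\delta_2=2Ne^{-\ell/8}+2\ell e^{-\ell/4}.$$
Let $\hat\rho$ be the posterior given $X$ and $c=\hat c$. Since $\rho$ is the mixture of such posteriors over $c$, we have $\mathbb E\,\mathrm{TV}(\rho,\hat\rho)\le\delta_2$.

**Computation.** Under the surrogate, the tokens are emitted by a Markov chain whose state is $J$ and the current seed bit. Given $\hat c$, we evaluate $G(\hat c)$, and the state is just $J$. Both chains have polynomially many states. The marginals of $\hat\rho$ needed above are computed by a forward–backward recursion. Its indices are the position, the chain state, the number of components of $X$ already matched, and whether the extra position has occurred. All terms are nonnegative, so polynomial precision gives exponentially small error.

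**The gap.** Let $\delta=\max(2\delta_1,\delta_2)$, which is $\exp(-\Omega(\log^2N))$. Define $s^\theta$ by substituting $\hat\rho$ for $\rho$. Then $\mathbb E\|s^\theta-s^*\|^2\le\alpha N^3\delta$. Since $\int\beta_t\alpha_t\,dt\le1$, the first term of (1) is at most $N^3\delta$.

For $A^\theta$, mix the (slot, token) marginal of $\hat\rho$ with weight $2^{-\ell}$ of the uniform law on its at most $N^2$ values. Any discrete laws $\pi,\pi'$ satisfy
$$\mathrm{KL}(\pi\|\pi')\le\mathrm{TV}(\pi,\pi')\,\big(1+\log(1/\min\pi')\big),$$
because $a\log(a/b)\le(a-b)(1+\log(1/b))$ for $0<b<a\le1$. Adding Gaussian noise cannot increase KL. So the second term of (1) is at most $N(\delta+2^{-\ell})(1+\ell+2\log N)$. ∎

### A.4 Proof of Proposition 2

For $z\in\{\pm1\}^{2m}$, let $P_z$ be the law of the observations when the datapoint is $x(z)$ or $\mu(z)+\mathcal N(0,I)$. Let $\Lambda_k(z)$ be the log likelihood ratio of $P_z$ against $q$ on $y_{\le k}$. Put
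$$\Gamma=\ell^3N^{\varepsilon/2},\qquad K=2\ell^8,\qquad B=\frac{\ell^r}{6000K}.$$
Here $K$ is the number of signs in a region. Since $N\le4\ell^{r+10}$ and $N^{\varepsilon/2}\ge\ell^{22}$,
$$B/\Gamma\ge\ell N^{1-\varepsilon}/48000.\tag{2}$$

**A common form.** We claim that, after invertible affine changes that depend only on the past, each step has one of two forms under $P_z$, conditionally on the past.

- A *Gaussian step* has $y_k\sim\mathcal N(\langle a_k,z\rangle,1)$. These steps satisfy $\sum_ka_ka_k^\top\preceq(\Gamma-1)I$.
- A *channel step* has $y_k\sim P_k^{+}$ or $y_k\sim P_k^-$, according to a single sign $z_{i_k}$. Coins are the case $P_k^+=P_k^-$.

Consider a local model. By Lemma 1(iii), each window depends on at most one sign, so channels on windows are channel steps. For the same reason $e(x(z))=\bar e+Cz$, where the columns of $C$ have disjoint supports. Each sign affects at most $\ell^2$ windows, so $C^\top C\preceq R\ell^2I$. Take $a_k=C^\top v_k$.

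Consider a linear model. Here $\mu(z)=\bar\mu+Cz$ with $C^\top C=(\ell^3/4)I$. Each observation is a linear functional of $(x,\xi)$, which is a standard Gaussian vector shifted by $(\mu(z),0)$. Apply Gram–Schmidt to these functionals in order. Projections of a standard Gaussian on adaptively chosen orthonormal directions are independent standard Gaussians. We therefore get Gaussian steps with $a_k=C^\top u_k$, where $u_k$ is the first $N$ coordinates of the $k$th direction. Moreover $\sum_ku_ku_k^\top\preceq I$, with equality once all of $x$ has been read. This proves the claim.

**The precision matrix.** For a channel step define
$$\psi_k=\frac{dP_k^+-dP_k^-}{dP_k^++dP_k^-},\qquad d_k=\frac12\int\psi_k^2\,d(P_k^++P_k^-)\in[0,1].$$
Under $P_k^\pm$, the function $\psi_k$ has mean $\pm d_k$ and second moment at most $2d_k$. Let $\omega_k\in[0,1]$ be the largest weight for which the running sum of $\omega_id_i$ over channel steps on the sign $z_{i_k}$ stays at most $1$.

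Start from $Q_0=0$ and $Y_0=0$, and use the increments
$$(\Delta Q_k,\Delta Y_k)=\begin{cases}(a_ka_k^\top,\ y_ka_k)&\text{at a Gaussian step},\\[2pt](\omega_kd_k\,\mathbf e_{i_k}\mathbf e_{i_k}^\top,\ \omega_k\psi_k(y_k)\,\mathbf e_{i_k})&\text{at a channel step},\end{cases}$$
where $\mathbf e_i$ is a coordinate vector. Then $Q_k$ is determined by $y_{<k}$ and $Q_k\preceq\Gamma I$. Under $P_z$, the process $Z_k=Y_k-Q_kz$ is a martingale whose increments have conditional covariance at most $2\Delta Q_k$.

The trace $b_k=\operatorname{tr}Q_k$ grows by at most $\Gamma$ per step. It ends at a value of at least $2m$, because all of $x$ is read. Hence $\tau=\min\{k:b_k\ge B\}$ exists, and $B\le b_\tau\le2B$ for large $\ell$.

Let $\nu$ be the law of the background when $G(c)$ is replaced by uniform signs. Its pairs are independent and equal $(-,-)$, $(+,-)$, $(-,+)$ with probabilities $\frac12,\frac14,\frac14$. The covariance of a pair has eigenvalues $\frac12$ and $1$.

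**Lemma 2.** *There is an absolute constant $\gamma>0$ such that the following holds for $D=\gamma B/\Gamma$ and large $\ell$. If $z\sim\nu$ and $y\sim P_z$, then $\Lambda_\tau(z)\ge D$ with probability at least $0.9$.*

*Proof.* Write $\tilde z=z-\mathbb E_\nu z$, $Q=Q_\tau$ and $u=\tilde z^\top Q\tilde z$. The vector
$$V=Y_\tau-Q\,\mathbb E_\nu z=Q\tilde z+Z_\tau$$
is a function of $y_{\le\tau}$. Let $F=F_1\cup F_2$, where
$$F_1=\{u\le B/8\},\qquad F_2=\Big\{\langle\tilde z,V\rangle>\tfrac1{170}\sqrt{B/\Gamma}\,\|V\|\Big\}.$$
We show that $F$ is very unlikely when $z$ is independent of $y$, and likely when $y\sim P_z$.

Fix $y_{\le\tau}$ and draw $z\sim\nu$. The function $f=\sqrt u$ is convex and $\sqrt\Gamma$-Lipschitz in $z$, and $\mathbb Ef^2\ge B/2$. Fact (F3) with $\Delta^2=8$ gives $\mathbb E(f-\operatorname{med}f)^2\le128\Gamma$. So $\operatorname{med}f\ge\sqrt{B/2}-\sqrt{128\Gamma}$, which by (2) exceeds $\sqrt{B/8}+\sqrt B/4$ for large $\ell$. Applying (F3) again, and then Hoeffding's inequality, we get
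$$\nu(F_1)\le4e^{-B/(512\Gamma)},\qquad\nu(F_2)\le e^{-B/(4\cdot170^2\Gamma)}.$$
For a small absolute $\gamma$, it follows that $(\nu\otimes q)(F)\le e^{-2D}$.

Now fix $z$ and draw $y\sim P_z$. We have $\mathbb E\|Z_\tau\|^2\le4B$, so $\|Z_\tau\|\le10\sqrt B$ with probability at least $0.96$.

The martingale $\langle\tilde z,Z_k\rangle$ has predictable variance at most $2\tilde z^\top Q_k\tilde z$. Stop it just before the predictable quantity $\tilde z^\top Q_k\tilde z$ exceeds $2t$. Chebyshev's inequality gives
$$\mathbb P\big(t<u\le2t,\ |\langle\tilde z,Z_\tau\rangle|>u/2\big)\le16/t.$$
Summing over $t=2^iB/8$, $i\ge0$, gives $256/B$.

Outside these exceptional events, either $F_1$ holds, or $u>B/8$ and
$$\langle\tilde z,V\rangle\ge u/2,\qquad\|V\|\le\sqrt{\Gamma u}+10\sqrt B\le30\sqrt{\Gamma u}.$$
In the second case $F_2$ holds, since $60\sqrt8<170$. Thus $\mathbb P(F)\ge0.95$ for large $\ell$.

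Finally, a change of measure gives $\mathbb P(F,\ \Lambda_\tau(z)<D)\le e^D(\nu\otimes q)(F)\le e^{-D}$. ∎

Let $\sigma=\max\{k:b_k\le3B\}$. This is a stopping time because $b_k$ is predictable.

**Lemma 3.** *Fix $z$, and for each region $J$ let $z^J$ agree with $z$ outside $J$. Every event $E$ determined by $y_{\le\sigma}$ satisfies $\mathbb E_JP_{z^J}(E)\ge P_z(E)-0.2$.*

*Proof.* Fix $J$. Let $b_k^J$ be the sum of the diagonal entries of $Q_k$ in region $J$. Let $\sigma_J$ be the last $k\le\sigma$ with $b_k^J\le1/(200K)$.

Let $1-h_k$ be the Hellinger affinity between the conditional laws of $y_k$ under $P_z$ and $P_{z^J}$. At a Gaussian step,
$$h_k\le\langle a_k,z-z^J\rangle^2/8\le K(b_k^J-b_{k-1}^J).$$
At a channel step, $h_k=0$ if the sign is outside $J$, and $h_k\le d_k$ otherwise. Up to time $\sigma_J$, channel steps in $J$ have $\omega_k=1$, because $b_k^J<1$. Therefore $\sum_{k\le\sigma_J}h_k\le1/200$.

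Under $P_z$, the square root of the likelihood ratio divided by $\prod_{i\le k}(1-h_i)$ is a martingale of mean one up to time $\sigma_J$. The two laws of $y_{\le\sigma_J}$ thus have affinity at least $1-1/200$, and hence total variation distance at most $0.1$. The event $E\cap\{\sigma_J=\sigma\}$ is determined by $y_{\le\sigma_J}$, so
$$P_{z^J}(E)\ge P_z(E)-P_z(\sigma_J<\sigma)-0.1.$$
Since $\sum_Jb_\sigma^J\le3B$, at most $600KB=\ell^r/10$ regions have $\sigma_J<\sigma$. Averaging over $J$ finishes the proof. ∎

**Concluding the proof.** Consider the following test on a string of $2m$ signs. It changes each pair $(+,+)$ to $(-,-)$ to obtain $z$, simulates $y\sim P_z$, and estimates all $\Lambda_k(z)$ and $b_k$ to within $1$. It accepts if, for some $k$, the estimate of $\Lambda_k(z)$ is at least $D-1$ and that of $b_k$ is at most $2B+1$.

For an efficient model this test has polynomial size, and its estimates fail with probability $o(1)$. Indeed, Gram–Schmidt is efficient, and each $d_k$ is the mean of the bounded function $\psi_k$, so it can be estimated by sampling.

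By Lemma 2 the test accepts uniform signs with probability at least $0.9-o(1)$. By pseudorandomness, the same holds for $G(c)$. Define
$$E_c=\{\Lambda_k(z(c))\ge D-2\text{ for some }k\le\sigma\}.$$
Then $\mathbb E_cP_{z(c)}(E_c)\ge0.9-o(1)$. Apply Lemma 3 for each $c$, with $z^J=z(c,J)$. The true law $P=\mathbb E_{c,J}P_{z(c,J)}$ therefore gives the union $E=\bigcup_cE_c$ probability at least $0.7-o(1)$.

By (F2), $q(E)\le2^\ell e^{2-D}$. Facts (F1) and (2) now give, for large $\ell$,
$$\mathrm{Gap}\ge\tfrac23(D-2-\ell)-\log2\ge N^{1-\varepsilon}.\qquad∎$$

The vocabulary has size $3m\le N$, and $H(p_{\rm tok})\le\ell+r\log\ell\le N^\varepsilon$. Together with Propositions 1 and 2, this proves Theorem 1.

### A.5 Proof of Proposition 3

The complete list of slots $i_0,\dots,i_{n_0-1}$ is in bijection with the order in which positions are revealed. The two models therefore have the same path space and the same true law $P$. Call their generative laws $q$ for the TDDM and $q'$ for its masked version. We may assume $\mathrm{KL}(P\|q)<\infty$.

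Both models use the same drift and the same conditional law for inserted values. The masked version draws the order uniformly. Hence
$$\frac{dq}{dq'}=\frac{n_0!}{p(n_0)}\;\mathcal L\;\prod_kA^\theta(i_k),$$
where $A^\theta(i_k)$ is the model's probability of the slot. The factor $\mathcal L$ is the likelihood ratio of the insertion times under the model's rates against their true rates given $n_0$.

Let $\pi_k$ be the true conditional law of the slot $i_k$ given $n_0$ and the past. We may include the original positions of the current components in the past, since this does not change the true rates. With either choice, $\mathcal L\prod_kA^\theta(i_k)/\pi_k(i_k)$ is the final value of a nonnegative supermartingale started at $1$. By Jensen's inequality its expected logarithm is at most zero. So
$$\mathrm{KL}(P\|q')-\mathrm{KL}(P\|q)\le H(n_0)+\mathbb E\log\Big(n_0!\prod_k\pi_k(i_k)\Big).\tag{3}$$

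For exchangeable data, leave the positions out of the past. The component trajectories, listed in order of insertion, are then independent of the slots. So $\pi_k$ is uniform on $k+1$ slots, and the last term of (3) vanishes.

For general data, include the positions. Then $\pi_k(i_k)=g_k/(n_0-k)$, where $g_k$ is the number of hidden positions in the chosen slot. The last term of (3) becomes $\mathbb E\sum_k\log g_k$.

Fix $n_0=n$. An interval of $g<n$ positions is at some time a maximal hidden interval exactly when its neighbors are revealed before all its members. This has probability $2/((g+1)(g+2))$ for each of the $n-g-1$ interior intervals, and $1/(g+1)$ for the two end intervals. The expected number of $k$ with $g_k=g$ is therefore $2(n+1)/((g+1)(g+2))$.

The value $g_k=n$ occurs once, and
$$\log n\le\sum_{g\ge n}\frac{2(n+1)\log g}{(g+1)(g+2)}.$$
Adding these contributions gives $\mathbb E\sum_k\log g_k\le\kappa(n+1)$. ∎

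### A.6 Proof of Proposition 4

Let $N$ be a power of $4$, let $\mathbb F$ be the field with $N$ elements, and put $k=N/2+\sqrt N$. Draw a uniform polynomial $f$ over $\mathbb F$ of degree less than $k$, and let $c$ be its top $\sqrt N$ coefficients. Let $G(c)\in\{1,\dots,N^4\}^N$ be the output of a pseudorandom generator. Independently, draw a uniform ordering $\zeta_1,\dots,\zeta_N$ of $\mathbb F$. The datapoint has tokens
$$x_i=\big(G_i(c),\ \zeta_i,\ f(\zeta_i)\big).$$

**The TDDM.** For the first $k$ insertions, choose a uniform slot, a uniform first entry, a uniform unused second entry and a uniform third entry. This is the exact reversal of deletion from the uniform law $\upsilon$ on sequences of $k$ tokens with distinct second entries.

After that, interpolate $f$, compute $G(c)$, and use the exact insertion kernel. The slot and first entry come from the recursion in Section A.3. The second entry is uniform among unused points, and $f$ gives the third.

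By the chain rule, the gap is the KL divergence of the true state of length $k$ from $\upsilon$. In that state the second and third entries have their law under $\upsilon$. They determine $f$ and are independent of the set $S$ of surviving positions. Hence
$$\mathrm{Gap}=4k\log N-H\big(G(c)_S\mid c\big).$$
By pseudorandomness, the entries of $G(c)$ are distinct with probability $1-o(1)$. In that case $G(c)_S$ determines $S$. Since $\log\binom Nk=N\log2-O(\log N)$,
$$\mathrm{Gap}\le2N\log N-N\log2+o(N).$$

**Masking models.** Stop after $N/2$ tokens have been revealed. For a string $g$, let $P^g$ be the law of these observations when the first entries are given by $g$, the second entries are a uniform ordering of $\mathbb F$, and the third entries are independent and uniform.

Given $c$, the lowest $N/2$ coefficients of $f$ are uniform. The values of $f$ at $N/2$ distinct points are therefore independent and uniform, even if the points are chosen adaptively. So the true law given $c$ is $P^{G(c)}$.

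For uniform $g$, put $\bar P=\mathbb E_gP^g$. Then $dP^g/d\bar P=N^{2N}$ almost surely under $P^g$. Also $\bar P\big(\log(d\bar P/dq)<-\sqrt N\big)\le e^{-\sqrt N}$. Thus
$$\log(dP^g/dq)\ge2N\log N-\sqrt N$$
except with probability $e^{-\sqrt N}$.

This log ratio can be estimated efficiently to within $1$. By pseudorandomness, the same inequality with right side reduced by $2$ holds for $g=G(c)$ with probability $1-O(1/N)$.

Let $E$ be the event that the weakened inequality holds for some seed. Then $P(E)\ge1-O(1/N)$. There are $N^{\sqrt N}$ seeds, so (F2) gives $\log(1/q(E))\ge2N\log N-o(N)$. By (F1), the gap of the masking model is at least $2N\log N-o(N)$. Subtracting the two bounds proves the proposition. ∎
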